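# From Universality to Sharp Rates: Encoding Process Laws and the Price of Mixture Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural operator between laws of stochastic processes can be built by projecting paths, averaging finitely many features, and placing softmax weights on shared atoms. Wang et al. (2026) proved that this design is universal in the 2-Wasserstein metric. We determine how far each stage can be improved, with matching upper and lower bounds, for laws whose densities relative to a Gaussian measure are bounded in $L^2$.

For Wiener measure, $M$ averaged features give error of order $(\log M)^{-3/2}$, and no continuous encoder does better. The minimax error from $n$ sample paths has order $(\log n)^{-3/2}$, whereas the empirical measure cannot beat $(\log n)^{-1/2}$. The decoder is the bottleneck. Shared atoms give $(\log N)^{-1/2}$ with $N$ outputs. Simplex weights on the best dictionary of $N$ arbitrary laws give $(\log N)^{-1}$, and so do Gaussian mixtures with input-dependent means and covariances. The positive part of an $N$-term Hermite series attains the optimal $(\log N)^{-3/2}$. The results hold, with corresponding exponents, for every polynomially decaying covariance spectrum.

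## 1 Introduction

**Motivation and problem setup.** Let $\mathcal X$ be a Hilbert space of paths. Wang et al. (2026, Theorem 2.2) approximate continuous operators on $W_2$-compact families of laws by models

$$
\mathcal N(\mu)=\sum_{i=1}^N p_i\Big(\int\psi(Tx)\,d\mu(x)\Big)\,\delta_{y_i}.\tag{1}
$$

Here $T:\mathcal X\to\mathbb R^r$ is bounded and linear, $\psi:\mathbb R^r\to\mathbb R^M$ is bounded and continuous, and $p$ is a continuous map into the probability simplex $\Delta_N$. In use, the integral is replaced by an average over $n$ paths.

Their theorem leaves $r$, $M$ and $N$ unspecified, and their $n^{-1/4}$ sampling bound has constants that depend on the realized network. We ask how large these four resources must be. We also ask what is lost by using simplex weights to make the output a probability measure.

**Related work and the remaining gap.** Approximation of process laws by atoms is well understood. For a Gaussian law with Karhunen–Loève standard deviations $j^{-a}$, the quantization error has order $(\log N)^{1/2-a}$ (Luschgy and Pagès, 2002). Related logarithmic rates for empirical measures are due to Boissard and Le Gouic (2014), Lei (2020), and He and Yuan (2026). Niles-Weed and Berthet (2022) improve on the empirical measure in finite dimension by assuming a smooth density. We assume no smoothness.

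The closest result on linear statistics is that of Adcock, Griebel and Maier (2024), who show that Hermite truncation is optimal on Gaussian Sobolev balls. By duality, this gives a $W_1$ version of our upper bound for Hermite statistics. It gives no Wasserstein lower bound, because the Sobolev ball is larger than the Lipschitz ball. For $W_2$, the usual comparison with a negative Sobolev norm needs a density bounded below (Peyre, 2018). The smoothing inequalities of Steinerberger (2021) and Borda and Cuenin (2025) concern compact finite-dimensional spaces.

On the output side, Kratsios (2023) uses mixtures of fixed measures, and Bishop (1994) uses input-dependent Gaussian mixtures. Oliva et al. (2013) use orthogonal series, which need not be densities. We know of no earlier sharp comparison of these decoders on path space.

**Our theory.** Each resource is governed by the first $J$ Gaussian coordinates, where $J$ is proportional to the logarithm of the resource. Write $\sigma_J$ for the standard deviation of the $J$th coordinate. Atoms have error of order $\sigma_J\sqrt J$, mixtures have error $\sigma_J$, and statistics have error $\sigma_J/\sqrt J$.

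**Contributions.**

- We find the optimal rates in the number of features, the number of query paths, and the input rank (Theorem 2.1). The upper bounds rest on a dimension-free $W_2$ inequality that allows densities to vanish (Proposition B.3).
- We prove sharp lower bounds for all fixed-dictionary mixtures and all Gaussian mixtures. We also give a valid decoder that attains the optimal rate (Theorem 2.2).
- We deduce the exact order of approximation of architecture (1) for Lipschitz operators (Corollary 2.3).

## 2 Sharp Approximation Theory for Process Laws

This section states the results and outlines the arguments. Complete proofs are in Appendix B.

### 2.1 Problem setup and assumptions

Let $(e_j)$ be an orthonormal basis of $\mathcal X$. Let $\gamma$ be the law of $\sum_j\sigma_jZ_je_j$, where the $Z_j$ are independent standard Gaussians. Write $\|\cdot\|_2$ for the norm of $L^2(\gamma)$. We assume:

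- **(A1)** The sequence $\sigma_j$ is nonincreasing, and $c_0j^{-a}\le\sigma_j\le C_0j^{-a}$ for some $a>1/2$ and $c_0,C_0>0$.
- **(A2)** For a fixed $B>1$, the family of laws is
$$\mathcal K=\Big\{f\gamma:\ f\ge0,\ \int f\,d\gamma=1,\ \|f\|_2\le B\Big\}.$$

Positive constants $c,C$, and those implicit in $\asymp$, depend only on $a,c_0,C_0,B$. Put $\beta=a+\tfrac12$.

The densities in (A2) form a weakly compact convex subset of $L^2(\gamma)$. Their weak convergence implies $W_2$ convergence, since $\|x\|^2\in L^2(\gamma)$. Hence the two topologies agree on $\mathcal K$, and $\mathcal K$ is $W_2$-compact.

### 2.2 Optimal encoding

**Theorem 2.1 (Features, query paths and rank).** *Assume (A1)–(A2), and let $M,n\ge2$ and $r\ge1$.*

*(i) Over all continuous $E:\mathcal K\to\mathbb R^M$ and all maps $\mathcal R:\mathbb R^M\to\mathcal P_2(\mathcal X)$,*

$$\inf_{E,\mathcal R}\ \sup_{\mu\in\mathcal K}W_2(\mathcal R(E(\mu)),\mu)\asymp(\log M)^{-\beta}.$$

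*(ii) Over all estimators $\widehat\mu$ based on $n$ independent paths with law $\mu$,*

$$\inf_{\widehat\mu}\ \sup_{\mu\in\mathcal K}\mathbb E\,W_2(\widehat\mu,\mu)\asymp(\log n)^{-\beta}.$$

*(iii) Over all bounded linear $T:\mathcal X\to\mathbb R^r$ and all maps $\mathcal R:\mathcal P_2(\mathbb R^r)\to\mathcal P_2(\mathcal X)$,*

$$\inf_{T,\mathcal R}\ \sup_{\mu\in\mathcal K}W_2(\mathcal R(T_\#\mu),\mu)\asymp r^{-a}.$$

*The rates in (i) and (ii) are attained by averaging bounded continuous features of finitely many coordinates and applying a continuous map into $\mathcal K$.*

*The lower bounds in (ii) and (iii) persist when the target $\mu$ is replaced by the single operator $\mathcal G_0(\mu)=\delta_{W_2(\mu,\gamma)}\in\mathcal P_2(\mathbb R)$. So does the lower bound in (i) when $E$ consists of feature integrals.*

Composing with a 1-Lipschitz operator on $\mathcal K$ transfers each upper bound to that operator.

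**Construction and proof outline.** The features are clipped Hermite polynomials of low energy. If two laws share these statistics, their difference decays quickly under a Langevin semigroup. We smooth its positive and negative parts for a short time, cancel their common mass, and repeat. The transport costs form a geometric series.

For the lower bounds, we find exponentially many sets in $\mathbb R^J$ that together carry constant Gaussian mass and are separated by $cJ^{-1/2}$. A small encoder or sample cannot detect all reweightings of these sets.

### 2.3 Optimal decoding

Define the errors of shared atoms, shared arbitrary components, and input-dependent Gaussian components:

$$
\begin{aligned}
e_{\rm atom}(N)&=\inf_{y_1,\dots,y_N\in\mathcal X}\ \sup_{\mu\in\mathcal K}\ \inf_{w\in\Delta_N}W_2\Big(\sum_iw_i\delta_{y_i},\mu\Big),\\
e_{\rm mix}(N)&=\inf_{\eta_1,\dots,\eta_N\in\mathcal P_2(\mathcal X)}\ \sup_{\mu\in\mathcal K}\ \inf_{w\in\Delta_N}W_2\Big(\sum_iw_i\eta_i,\mu\Big),\\
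e_{\rm Gauss}(N)&=\sup_{\mu\in\mathcal K}\ \inf_{\eta_1,\dots,\eta_N\text{ Gaussian}}\ \inf_{w\in\Delta_N}W_2\Big(\sum_iw_i\eta_i,\mu\Big).
\end{aligned}
$$

Gaussian components may be degenerate. No continuity in $\mu$ is required in these definitions.

**Theorem 2.2 (The price of mixtures).** *Assume (A1)–(A2), and let $N\ge2$.*

*(i) $e_{\rm atom}(N)\asymp(\log N)^{-(a-1/2)}$.*

*(ii) $e_{\rm mix}(N)\asymp e_{\rm Gauss}(N)\asymp(\log N)^{-a}$.*

*(iii) There are a space $V$ spanned by at most $N$ Hermite polynomials and a continuous map $\mu\mapsto v_\mu\in V$ such that $(v_\mu)_+\gamma\in\mathcal K$ and*

$$\sup_{\mu\in\mathcal K}W_2\big((v_\mu)_+\gamma,\mu\big)\le C(\log N)^{-(a+1/2)}.$$

*The upper bounds in (i) and (ii) are attained with shared components and weights that are continuous in $\mu$.*

Part (i) is the classical quantization rate, made uniform over $\mathcal K$. By Theorem 2.1(i), no decoder with $N$ continuously chosen parameters improves on (iii). All our lower bounds use only densities bounded by $B$.

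**Proof outline and interpretation.** Suppose an $N$-component mixture is close to a law in $\mathcal K$. In standardized coordinates, a typical component then has only $O(\log N)$ directions of noticeably reduced variance. When $J$ is a large multiple of $\log N$, a fixed dictionary therefore cannot reduce the variance in an arbitrary direction of $\mathbb R^J$. Adaptive Gaussian components can do that, but they cannot concentrate on a thin spherical shell.

### 2.4 The rate of the shared-atom architecture

**Corollary 2.3.** *Assume (A1)–(A2), and let $r\ge1$ and $M,N\ge2$. Let $\mathcal G$ range over the 1-Lipschitz maps $\mathcal K\to\mathcal K$, and let $\mathcal N$ range over the models (1). Then*

$$
\sup_{\mathcal G}\ \inf_{\mathcal N}\ \sup_{\mu\in\mathcal K}W_2(\mathcal N(\mu),\mathcal G(\mu))\asymp r^{-a}+(\log M)^{-(a+1/2)}+(\log N)^{-(a-1/2)}.
$$

By the realization argument of Wang et al. (2026, Appendix B.2), the left side is unchanged if $\psi$ is a bounded network and $p$ a softmax network. The sizes of their hidden layers are not counted.

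## 3 Examples

### 3.1 Diffusions and conditioned Brownian motion

For Wiener measure on $L^2[0,1]$ we have $\sigma_j=1/(\pi(j-\frac12))$, so $a=1$. The family $\mathcal K$ contains Brownian motion conditioned on any event of probability at least $B^{-2}$. By Girsanov's theorem, it also contains the law of $W_t+\int_0^tu_s\,ds$ for every progressively measurable drift with $\int_0^1u_s^2\,ds\le2\log B$.

Accuracy $\varepsilon$ on $\mathcal K$ requires the following orders, and they suffice.

| Resource | Order |
|---|---|
| Input rank | $r\asymp\varepsilon^{-1}$ |
| Features | $\log M\asymp\varepsilon^{-2/3}$ |
| Query paths | $\log n\asymp\varepsilon^{-2/3}$ |
| Shared atoms | $\log N\asymp\varepsilon^{-2}$ |
| Shared laws, or adaptive Gaussian components | $\log N\asymp\varepsilon^{-1}$ |
| Terms of a rectified Hermite series | $\log N\asymp\varepsilon^{-2/3}$ |

The gaps between the three decoders are superpolynomial. The optimal rank is also smaller than the rank $\varepsilon^{-2}$ needed to make the projected law itself $\varepsilon$-close to $\gamma$.

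### 3.2 Changing the variance in one direction

Set $\xi^J(x)=(\langle x,e_j\rangle/\sigma_j)_{j\le J}$. For a unit vector $\theta\in\mathbb R^J$, define

$$
d\gamma_\theta=B\exp\Big(-\tfrac12(B^2-1)\langle\theta,\xi^J\rangle^2\Big)\,d\gamma.\tag{2}
$$

This centered Gaussian law belongs to $\mathcal K$. It changes the standard deviation of $\langle\theta,\xi^J\rangle$ from $1$ to $1/B$.

These laws alone, over all $J$ and $\theta$, force a shared dictionary to have $\exp(c\varepsilon^{-1/a})$ members. Yet, by the proof of Theorem 2.1(iii), the $O(\varepsilon^{-2/a})$ second moments of the first $O(\varepsilon^{-1/a})$ coordinates determine each of them to accuracy $\varepsilon$.

## 4 Conclusion

On Gaussian-dominated families, averaging bounded features is an optimal way to encode a law. Simplex weights on a fixed dictionary lose a factor $\sqrt{\log N}$ in accuracy, and atoms lose a second such factor. A valid output can be produced without either loss.

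These are worst-case statements, and parametric subfamilies can be much easier. We have not determined the leading constants or the rates under weaker integrability of the density.

## Appendix A: Table of Notation

| Symbol | Meaning |
|---|---|
| $\gamma_J$ | Standard Gaussian law on $\mathbb R^J$ |
| $\xi^J$ | First $J$ standardized coordinates; this map is $\sigma_J^{-1}$-Lipschitz and sends $\gamma$ to $\gamma_J$ |
| $H_\alpha$ | Orthonormal Hermite basis of $L^2(\gamma)$, indexed by finitely supported multi-indices |
| $\lambda_\alpha$ | Energy $\sum_j\alpha_j\sigma_j^{-2}$ |
| $V_\Lambda$, $\Pi_\Lambda$ | Span of the $H_\alpha$ with $\lambda_\alpha<\Lambda$, and the orthogonal projection onto it |
| $u_+$, $u_-$ | Positive and negative parts of $u$ |

## Appendix B: Supporting Results and Proofs

### B.1 A dimension-free transport inequality

We use $W_2$ also for finite positive measures of equal mass. Let $f,g\ge0$ in $L^2(\gamma)$ have equal integrals, and put $u=f-g$. Leaving their common mass in place gives

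$$
W_2^2(f\gamma,g\gamma)\le W_2^2(u_+\gamma,u_-\gamma)\le2\int\|x\|^2|u|\,d\gamma\le\kappa\|u\|_2,\tag{3}
$$

where $\kappa=2(\int\|x\|^4d\gamma)^{1/2}$.

Let $\gamma_{t,x}$ be the law of

$$\sum_j\Big(e^{-t/\sigma_j^2}\langle x,e_j\rangle+\sigma_j\sqrt{1-e^{-2t/\sigma_j^2}}\,Z_j\Big)e_j,$$

and set $P_tf(x)=\int f\,d\gamma_{t,x}$. By Mehler's formula, $P_t$ is a symmetric Markov semigroup on $L^2(\gamma)$ with $P_tH_\alpha=e^{-t\lambda_\alpha}H_\alpha$.

**Lemma B.1 (Spectral counting).** *For $t,\Lambda>0$,*

$$\log\operatorname{tr}P_t\le Ct^{-1/(2a)},\qquad\log\dim V_\Lambda\le C\Lambda^{1/(2\beta)}.$$

*Functions in $V_\Lambda$ depend only on coordinates $j\le C\Lambda^{1/(2a)}$.*

*Proof.* By (A1) and monotonicity,

$$\log\operatorname{tr}P_t=-\sum_j\log(1-e^{-t/\sigma_j^2})\le-\int_0^\infty\log(1-e^{-tx^{2a}/C_0^2})\,dx=Ct^{-1/(2a)}.$$

Also $\dim V_\Lambda\le e^{t\Lambda}\operatorname{tr}P_t$. Take $t=\Lambda^{-2a/(2a+1)}$. Finally, coordinate $j$ can occur only if $\sigma_j^{-2}<\Lambda$. ∎

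The next lemma is the standard entropy-dissipation argument of Otto and Villani (2000).

**Lemma B.2 (Cost of smoothing).** *If $0\le f\in L^2(\gamma)$, then $W_2^2(f\gamma,(P_tf)\gamma)\le t\|f\|_2$.*

*Proof.* Let $m=\int f\,d\gamma>0$. By (3) and approximation at fixed mass, we may take $f$ to be a positive constant plus a nonnegative $C_c^\infty$ function of finitely many coordinates.

Then $f_s=P_sf$ is bounded away from zero, has bounded derivatives, and solves $\partial_s(f_s\gamma)=\operatorname{div}(f_s\gamma\,\nabla\log f_s)$. The flow of $-\nabla\log f_s$ thus transports $f\gamma$ to $f_t\gamma$. By Cauchy–Schwarz, its cost is at most

$$t\int_0^t\!\!\int\frac{|\nabla f_s|^2}{f_s}\,d\gamma\,ds=t\int(f\log f-f_t\log f_t)\,d\gamma.$$

Two applications of Jensen's inequality bound the last integral by

$$\int f\log(f/m)\,d\gamma\le2m\log(\|f\|_2/m)\le\|f\|_2.\qquad∎$$

**Proposition B.3.** *Let $f,g\in L^2(\gamma)$ be probability densities and let $u=f-g$. For every $\Lambda>0$,*

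$$W_2(f\gamma,g\gamma)\le8\sqrt{\|u\|_2/\Lambda}+\sqrt{2\kappa\|\Pi_\Lambda u\|_2}.$$

*Proof.* For $v\in L^2(\gamma)$ of mean zero, put $D(v)=W_2(v_+\gamma,v_-\gamma)$. Apply the triangle inequality along the densities $v_+,P_tv_+,P_tv_-,v_-$. Lemma B.2 bounds the two outer terms, and (3) bounds the middle term by $D(P_tv)$. Hence

$$D(v)\le2\sqrt{t\|v\|_2}+D(P_tv).\tag{4}$$

Fix $\delta>\|\Pi_\Lambda u\|_2$ and set $u_k=P_{k/\Lambda}u$. Then $\|u_k\|_2\le\delta+e^{-k}\|u\|_2$.

Let $k_*\ge0$ be the least integer with $e^{-k_*}\|u\|_2\le\delta$. We have $\|u_k\|_2\le2e^{-k}\|u\|_2$ for $k<k_*$, and $\|u_{k_*}\|_2\le2\delta$. Iterating (4) with $t=1/\Lambda$ and finishing with (3) gives

$$W_2(f\gamma,g\gamma)\le D(u)\le2\sqrt{2\|u\|_2/\Lambda}\,\sum_{k\ge0}e^{-k/2}+\sqrt{2\kappa\delta}.$$

Since $2\sqrt2/(1-e^{-1/2})<8$, letting $\delta$ decrease to $\|\Pi_\Lambda u\|_2$ proves the claim. ∎

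### B.2 Upper bounds in Theorem 2.1

**Lemma B.4 (Stable reconstruction).** *Let $\Lambda>0$ and $m=\dim V_\Lambda$. There are continuous maps $\psi:\mathcal X\to\mathbb R^{m-1}$ and $\mathcal R:\mathbb R^{m-1}\to\mathcal K$ such that, with $E(\mu)=\int\psi\,d\mu$,*

$$W_2(\mathcal R(z),\mu)\le C\Lambda^{-1/2}+C|z-E(\mu)|^{1/2}\qquad(z\in\mathbb R^{m-1},\ \mu\in\mathcal K).\tag{5}$$

*Moreover, $|\psi|^2\le m\Lambda^4$, and $\psi$ depends only on coordinates $j\le C\Lambda^{1/(2a)}$.*

*Proof.* Put

$$H=(H_\alpha)_{0<\lambda_\alpha<\Lambda},\qquad\chi=\min\{1,\sqrt m\,\Lambda^2/|H|\},\qquad\psi=\chi H.$$

Markov's inequality gives $\gamma(\chi<1)\le\Lambda^{-4}$.

For $\mu=f\gamma\in\mathcal K$, define $\tilde f=\chi f+\int(1-\chi)f\,d\gamma$. This probability density has norm at most $B+1$, and its Hermite coefficients in $V_\Lambda$ are $1$ and $E(\mu)$. By (3) and Hölder's inequality with exponents $4,4,2$,

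$$W_2^2(f\gamma,\tilde f\gamma)\le C\int(1+\|x\|^2)\mathbf 1_{\{\chi<1\}}f\,d\gamma\le C/\Lambda.$$

Applying Proposition B.3 to two such modified densities yields

$$W_2(\mu,\nu)\le C\Lambda^{-1/2}+C|E(\mu)-E(\nu)|^{1/2}\qquad(\mu,\nu\in\mathcal K).\tag{6}$$

We decode by a partition of unity, as in Wang et al. (2026). Choose a finite $\Lambda^{-1}$-net $z_\ell=E(\mu_\ell)$ of $E(\mathcal K)$. Let $\mathcal R(z)$ be the mixture of the $\mu_\ell$ with weights proportional to

$$\big(\min_k|z-z_k|+\Lambda^{-1}-|z-z_\ell|\big)_+.$$

A positive weight implies $|z_\ell-E(\mu)|\le2|z-E(\mu)|+2/\Lambda$. Now (6) and convexity of $W_2^2$ give (5). ∎

*Proof of the upper bounds.* For (i), take $\Lambda=c(\log M)^{2\beta}$, so that $m\le M$ by Lemma B.1. Then use (5) with $z=E(\mu)$.

For (ii), take $\Lambda=c(\log n)^{2\beta}$, so that $m\le\sqrt n$. The sample average $\widehat z$ of $\psi$ satisfies

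$$\mathbb E|\widehat z-E(\mu)|^{1/2}\le(m\Lambda^4/n)^{1/4}\le\Lambda n^{-1/8}\le C\Lambda^{-1/2}.$$

Use $\widehat\mu=\mathcal R(\widehat z)$.

For (iii), take $T=\xi^r$. The law $T_\#(f\gamma)$ determines $g=\mathbb E_\gamma[f\mid\xi^r]$, and $g\gamma\in\mathcal K$. For $\Lambda=\sigma_{r+1}^{-2}$ we have $\Pi_\Lambda(f-g)=0$. Proposition B.3 therefore gives error at most $C\sigma_{r+1}$. This last bound also follows from Talagrand's transport inequality. ∎

### B.3 Lower bounds in Theorem 2.1

The scale $J^{-1/2}$ below is the one familiar from the spherical cubes of Kindler et al. (2008).

**Lemma B.5 (Separated sets).** *For each integer $L\ge2$, there are $2L$ Borel sets $A_1^\pm,\dots,A_L^\pm\subset\mathcal X$, each of $\gamma$-measure $1/(8L)$, whose mutual distances are at least $\rho=c(\log L)^{-\beta}$.*

*Proof.* Let $J=\lceil8\log(8L)\rceil$. Take a maximal set of unit vectors $v_i\in\mathbb R^J$ with mutual distances at least $1$. The cones

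$$C_i=\{x:\langle x,v_i\rangle>\langle x,v_k\rangle\text{ for all }k\ne i\}$$

partition $\mathbb R^J$ up to a null set. By maximality, $\langle x,v_i\rangle\ge|x|/2$ on $C_i$. A spherical cap $\{\langle\theta,v\rangle\ge s\}$ has normalized measure at most $e^{-Js^2/2}$ (Ball, 1997, Lemma 2.2). Thus $\gamma_J(C_i)\le e^{-J/8}\le1/(8L)$.

Put $\tau=1/(2\sqrt J)$ and $C_i'=C_i+\tau v_i\subset C_i$. For $x\in C_i'$ and $y\in C_k'$ with $i\ne k$,

$$\langle x-y,v_i-v_k\rangle\ge\tau|v_i-v_k|^2,$$

so $|x-y|\ge\tau$. A change of variables and Jensen's inequality give

$$\sum_i\gamma_J(C_i')\ge\int e^{-\tau|x|-\tau^2/2}\,d\gamma_J\ge e^{-5/8}>\tfrac12.$$

We can therefore group the $C_i'$ greedily into $2L$ disjoint unions, each with measure in $[1/(8L),1/(4L)]$. Trim each union to measure $1/(8L)$ and pull it back by $\xi^J$. The resulting distances are at least $\sigma_J\tau\ge c(\log L)^{-\beta}$. ∎

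Let $b=\min(1,B-1)$. For $z\in[-1,1]^L$, let $\mu_z\in\mathcal K$ have density

$$f_z=1+b\sum_iz_i(\mathbf 1_{A_i^+}-\mathbf 1_{A_i^-}).$$

The functions $\phi_i^\pm=(\rho/2-\operatorname{dist}(\cdot,A_i^\pm))_+$ are positive on disjoint sets. If two distinct ones satisfy $\phi(x)>0$ and $\phi'(y)>0$, then $\phi(x)+\phi'(y)\le\|x-y\|$. Hence every sum of them with signs is 1-Lipschitz. Testing against $\sum_i\operatorname{sgn}(z_i-z_i')(\phi_i^+-\phi_i^-)$ gives

$$W_2(\mu_z,\mu_{z'})\ge W_1(\mu_z,\mu_{z'})\ge\frac{b\rho}{8L}\|z-z'\|_1.\tag{7}$$

*Proof of the lower bound in (i).* We use the Borsuk–Ulam method of DeVore, Howard and Micchelli (1989), with $L=2M$.

Identify $S^M$ with the unit sphere in the space of real polynomials of degree at most $M$. Each $q\in S^M$ is nonzero at $M$ or more of the points $1,\dots,L$. By compactness, there is $\zeta>0$ such that every $q$ satisfies $|q(i)|\ge\zeta$ at $M$ or more of them. Let $z_i(q)$ be $q(i)/\zeta$ clipped to $[-1,1]$. The map $q\mapsto z(q)$ is continuous and odd, and $\|z(q)\|_1\ge L/2$.

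The Borsuk–Ulam theorem gives $z=z(q)$ with $E(\mu_z)=E(\mu_{-z})$. These laws are at distance at least $b\rho/8$ by (7), so every decoder has error at least $b\rho/16$.

If $E$ consists of integrals, it is affine, so also $E(\mu_z)=E(\gamma)$. Since $W_2(\mu_z,\gamma)\ge b\rho/16$, the assertion for $\mathcal G_0$ follows. ∎

*Proof of the lower bound in (ii).* We use the standard birthday argument from uniformity testing. Take $L=n^2$, and let $Q$ be the average of $\mu_z^{\otimes n}$ over $z\in\{-1,1\}^L$.

The density of $Q$ relative to $\gamma^{\otimes n}$ equals $1$ unless some $A_i^+\cup A_i^-$ contains two sample points. That event has $\gamma^{\otimes n}$-probability at most $\binom n2L(4L)^{-2}\le1/32$.

Each of these laws has $W_2(\mu_z,\gamma)\ge b\rho/8$. For any real statistic $\widehat t$,

$$\mathbb E_{\gamma^{\otimes n}}|\widehat t\,|+\mathbb E_Q(b\rho/8-\widehat t\,)_+\ge\tfrac{31}{32}\cdot\tfrac{b\rho}8.$$

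Thus every estimator of $W_2(\mu,\gamma)$ has worst-case mean error at least $c\rho$. Apply this to $\widehat t=W_2(\widehat\mu,\gamma)$. For $\mathcal G_0$, apply it to the mean of the estimated output law. ∎

*Proof of the lower bound in (iii).* Let $J=r+1$. Choose a unit $\theta\in\mathbb R^J$ with $h=\sum_{j\le J}\sigma_j\theta_je_j\in\ker T$. The law $\gamma_\theta$ in (2) is the image of $\gamma$ under

$$x\mapsto x-(1-1/B)\langle\theta,\xi^J(x)\rangle h.$$

Hence $T_\#\gamma_\theta=T_\#\gamma$. Projecting by $\langle\theta,\xi^J\rangle$ shows that $W_2(\gamma_\theta,\gamma)\ge(1-1/B)\sigma_J$. This proves the bound for both targets. ∎

### B.4 Upper bounds in Theorem 2.2

*Proof for (i) and (ii).* We apply Maurey's sampling argument to the semigroup. For $N<(2B)^4$, the output $\delta_0$ suffices after enlarging $C$. Otherwise, Lemma B.1 lets us choose $t=C(\log N)^{-2a}$ with $\Theta:=\operatorname{tr}P_{2t}\le N^{1/4}$.

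The operator $P_t$ is Hilbert–Schmidt. For $\gamma$-almost every $x$, the Gaussian law $\gamma_{t,x}$ therefore has a density $k_x\in L^2(\gamma)$, and

$$P_{2t}=\int k_x\otimes k_x\,d\gamma(x),\qquad\int\|k_x\|_2^2\,d\gamma(x)=\Theta.$$

Draw $x_1,\dots,x_N$ independently from $\Theta^{-1}\|k_x\|_2^2\,d\gamma(x)$, and set

$$S=\frac\Theta N\sum_i\frac{k_{x_i}\otimes k_{x_i}}{\|k_{x_i}\|_2^2}.$$

Then $\mathbb ES=P_{2t}$ and $\mathbb E\|S-P_{2t}\|_{\rm HS}^2\le\Theta^2/N$. Fix a realization with $\|S-P_{2t}\|_{\rm HS}\le N^{-1/4}$.

For $f\gamma\in\mathcal K$, the function $Sf$ is a nonnegative combination of the $k_{x_i}$. Its integral differs from $1$ by at most $BN^{-1/4}\le1/2$. So $g=Sf/\int Sf\,d\gamma$ is the density of a mixture of the fixed laws $\gamma_{t,x_i}$, with weights continuous on $\mathcal K$. Also $\|g-P_{2t}f\|_2\le CN^{-1/4}$. Lemma B.2 and (3) give

$$W_2(g\gamma,f\gamma)\le\sqrt{2tB}+CN^{-1/8}\le C(\log N)^{-a}.$$

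This proves both upper bounds in (ii). For (i), replace each component by a point mass at its mean. The squared transport cost is at most

$$\sum_j\min(\sigma_j^2,2t)\le Ct^{1-1/(2a)}\le C(\log N)^{1-2a}.\qquad∎$$

*Proof for (iii).* Take $V=V_\Lambda$ with $\Lambda=c(\log N)^{2\beta}$, so that $\dim V\le N$. Following the duality for moment problems of Borwein and Lewis (1991), we minimize

$$\Phi_f(v)=\tfrac12\|v_+\|_2^2-\langle v,f\rangle\qquad(v\in V).$$

A nonzero polynomial vanishes only on a null set, so $\|v_+\|_2+\langle v_-,f\rangle>0$ for $v\ne0$. By compactness and homogeneity, this quantity is at least $\omega\|v\|_2$ for some $\omega>0$, uniformly over $f\gamma\in\mathcal K$. Consequently

$$\Phi_f(v)\ge\omega\|v\|_2-(B+1)^2/2.$$

Minimizers thus exist and are uniformly bounded. They satisfy $\Pi_\Lambda v_+=\Pi_\Lambda f$. Since $1\in V$, the function $v_+$ is a probability density. Moreover $\|v_+\|_2^2=\langle v,f\rangle\le B\|v_+\|_2$, so $v_+\gamma\in\mathcal K$.

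If $v$ and $v'$ solve this equation, then $\langle v_+-v'_+,v-v'\rangle=0$, which forces $v_+=v_+'$. The two polynomials then agree on a set of positive measure, and hence everywhere. The solution map $\mu\mapsto v_\mu$ is bounded and has closed graph, so it is continuous. Proposition B.3 bounds the error by $8\sqrt{2B/\Lambda}$. ∎

### B.5 Lower bounds in Theorem 2.2

We work in $\mathbb R^J$ after applying $\xi^J$, which preserves mixtures and Gaussian laws. A lower bound $\varepsilon$ there gives a lower bound $\sigma_J\varepsilon$ on $\mathcal X$.

*Proof for (i).* For $Z\sim\gamma_J$ and any $y$, we have $\mathbb Ee^{-|Z-y|^2/2}\le2^{-J/2}$. Hence

$$\Pr(|Z-y|^2\le J/2)\le e^{J/4}2^{-J/2}\le e^{-J/12}.$$

Take $J=\lceil12\log(2N)\rceil$. With probability at least $1/2$, the vector $Z$ has squared distance greater than $J/2$ from all $N$ atoms. The error at $\mu=\gamma$ is therefore at least $\sigma_J\sqrt J/2$. ∎

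The next lemma uses the principle that a law with a moderate Gaussian density bound has few low-variance directions. The same principle underlies the gap-Hamming lower bounds of Chakrabarti and Regev (2012) and Sherstov (2012).

**Lemma B.6 (A representative component).** *Let $s,\delta>0$ satisfy $s+2\delta\le1$. Let $\mu\le B\gamma_J$ be a probability measure, and let $h$ be 1-Lipschitz with $\|h\|_{L^2(\mu)}\le s$. Suppose that*

$$W_2\Big(\sum_{i=1}^Nw_i\eta_i,\mu\Big)\le\delta^2/2.$$

*Then some $\eta_i$ has both of the following properties:*

*(a) $\|h\|_{L^2(\eta_i)}\le s+2\delta$.*

*(b) Its covariance has at most $k_0=4\delta^{-2}\log(3BN/\delta)$ eigenvalues in $[0,(1-2\delta)^2]$.*

*Proof.* Condition an optimal coupling on the component label. This gives a decomposition

$$\mu=\sum_iw_i\mu_i,\qquad\sum_iw_iW_2^2(\mu_i,\eta_i)\le\delta^4/4.$$

The same coupling shows that $\sum_iw_i\|h\|_{L^2(\eta_i)}^2\le(s+\delta)^2$.

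The indices violating (a) have total weight at most $(s+\delta)^2/(s+2\delta)^2\le1-\delta$. Those with $W_2(\mu_i,\eta_i)>\delta$ have weight at most $\delta/3$, as do those with $w_i<\delta/(3N)$. Choose $i$ outside all three sets. Then $\mu_i\le K\gamma_J$ with $K=3BN/\delta$.

Let $y$ be the mean of $\eta_i$. Let $P$ project onto the eigenvectors counted in (b), and suppose its rank is $k\ge1$. Then

$$\Big(\int|P(x-y)|^2d\mu_i\Big)^{1/2}\le(1-2\delta)\sqrt k+\delta\le\sqrt{(1-\delta)k}.$$

By Jensen's inequality and a Gaussian integral,

$$e^{-\delta(1-\delta)k/2}\le K\int e^{-\delta|P(x-y)|^2/2}\,d\gamma_J\le K(1+\delta)^{-k/2}.$$

Since $\log(1+\delta)\ge\delta-\delta^2/2$, we obtain $k\delta^2/4\le\log K$. ∎

*Proof for $e_{\rm mix}$.* Put $s=1/B$ and $\delta=(1-s)/5$, and fix a dictionary. Suppose that, for every unit $\theta\in\mathbb R^J$, the law $\xi^J_\#\gamma_\theta$ is within $\delta^2/2$ of a mixture from the projected dictionary.

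Let $\Sigma_i$ be the covariance of the $i$th projected component. Let $P_i$ project onto its eigenvectors with eigenvalues at most $(1-2\delta)^2$. These projections do not depend on $\theta$.

Lemma B.6 with $h=\langle\theta,\cdot\rangle$ gives an index $i$ with $\operatorname{rank}P_i\le k_0$ and

$$(1-2\delta)^2(1-|P_i\theta|^2)\le\theta^{\mathsf T}\Sigma_i\theta\le(1-3\delta)^2.$$

Thus $|P_i\theta|^2\ge\delta$. Apply this to $\theta=Z/|Z|$ with $Z\sim\gamma_J$:

$$e^{\delta J/4}\le\mathbb Ee^{\delta|Z|^2/4}\le\sum_{i:\,\operatorname{rank}P_i\le k_0}\mathbb Ee^{|P_iZ|^2/4}\le N2^{k_0/2}.$$

This forces $J\le C\log N$. For the next larger integer $J$, some $\gamma_\theta$ therefore has error at least $\sigma_J\delta^2/2\ge c(\log N)^{-a}$. ∎

*Proof for $e_{\rm Gauss}$.* Let $h(x)=|x|-\sqrt J$. Under $\gamma_J$, it converges in law to $G\sim N(0,\frac12)$ as $J\to\infty$. Fix $R$ with $\Pr(|G|\le R)>1/B$, and fix $s>0$ with

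$$\mathbb E[G^2\mid|G|\le R]<s^2<\tfrac12.$$

For all large $J$, the conditioned law $\mu=\gamma_J(\,\cdot\mid|h|\le R)$ satisfies $\mu\le B\gamma_J$ and $\|h\|_{L^2(\mu)}\le s$. It is the image of the corresponding conditioning of $\gamma$, which lies in $\mathcal K$. Choose $\delta>0$ so small that

$$s+2\delta<(1-2\delta)^2\sqrt{(1-\delta)/2}.\tag{8}$$

Suppose that $J\ge k_0/\delta$ and that a mixture of $N$ Gaussians is within $\delta^2/2$ of $\mu$. Let $Y$ follow the component given by Lemma B.6. By (b), we can write $Y=Y'+\tau Z$ with $\tau=1-2\delta$. Here $Z$ is a standard Gaussian on a subspace of dimension $k\ge(1-\delta)J$, independent of $Y'$.

The Laplacian of $z\mapsto|y'+\tau z|$ on this subspace is at least $\tau^2(k-1)/|y'+\tau z|$. Gaussian integration by parts therefore gives

$$\mathbb E\big[(|Z|^2-k)h(Y)\big]\ge\tau^2(k-1)\,\mathbb E|Y|^{-1}\ge\frac{\tau^2(k-1)}{\sqrt J+1}.$$

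The first step is justified by replacing $|y|$ with $\sqrt{|y|^2+\epsilon}$ and letting $\epsilon\downarrow0$. The second uses Jensen's inequality and $\mathbb E|Y|\le\sqrt J+1$, which follows from (a).

By Cauchy–Schwarz and (a), the left side is at most $\sqrt{2k}\,(s+2\delta)$. This contradicts (8) once $J$ exceeds a constant depending only on $B$. We may thus choose $J\le C\log N$ for which no such mixture exists. The error on $\mathcal X$ is at least $\sigma_J\delta^2/2\ge c(\log N)^{-a}$. ∎

### B.6 Proof of Corollary 2.3

For the lower bound, take $\mathcal G$ to be the identity. Theorem 2.1(iii), Theorem 2.1(i) and Theorem 2.2(i) each bound the error below by one of the three terms.

For the upper bound, apply Lemma B.4 with $\Lambda=c\min\{r^{2a},(\log M)^{2\beta}\}$. It provides at most $M$ features, all depending on the first $r$ coordinates. Let $w:\mathcal K\to\Delta_N$ be the continuous atom weights from Theorem 2.2(i), and set $p=w\circ\mathcal G\circ\mathcal R$. Since $\mathcal G$ is 1-Lipschitz, the resulting model (1) has error at most $C\Lambda^{-1/2}+C(\log N)^{1/2-a}$. ∎
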